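# LOCAL SHIFT SENSITIVITY, BREAKDOWN AND BIAS OF MULTIVARIATE LOCATION ESTIMATORS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

An estimator of location has local shift sensitivity $\lambda$ if moving one of $n$ points a distance $\Delta$ moves the estimate by at most $\lambda\Delta/n$. We require this, in mean square, at $p$-variate normal samples containing a fraction $\varepsilon$ of outliers, and obtain three results. (1) Every affine equivariant estimator breaks down when $\varepsilon>4\sqrt2\,\lambda^2/\sqrt p$. (2) If $\varepsilon$ is bounded away from $1/2$ and $n/p$ exceeds a constant, an affine equivariant estimator of Stahel–Donoho type does not break down and has $\lambda=O(1+\varepsilon\sqrt p)$. Under these conditions, therefore, affine equivariance and a sensitivity bounded in the dimension are compatible with freedom from breakdown if and only if $\varepsilon=O(p^{-1/2})$. (3) If the covariance matrix is known to be the identity and affine equivariance is not required, the minimax root mean square error among estimators with $\lambda\le L$ is of order $\sqrt{p/n}+\varepsilon+\varepsilon\sqrt p/L$. This holds for all $n$ and $p$, for $\varepsilon$ bounded away from $1/2$ and for $L$ above a constant. For fixed $\varepsilon$, the least sensitivity of an affine equivariant estimator that does not break down is located only between the orders $p^{1/4}$ and $p^{1/2}$.

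*Key words and phrases.* Affine equivariance, breakdown point, local shift sensitivity, maximum bias, shift outliers, Steiner point.

**1. Introduction.** The monotone $M$-estimators of Maronna (1976) are smooth and affine equivariant, but their breakdown point cannot exceed $1/(p+1)$ in dimension $p$. Affine equivariant estimators with breakdown near $1/2$ were found by Stahel (1981), Donoho (1982), Rousseeuw (1985) and Davies (1987). Rocke (1996) observed that in high dimension the usual $S$-estimators give positive weight to gross outliers, and proposed weight functions that reject them. He also computed the effect of this repair on the local shift sensitivity, which measures the response of an estimator to small displacements of the data [Hampel, Ronchetti, Rousseeuw and Stahel (1986)]. For large $p$, at the uncontaminated normal model, the sensitivity is $1.59$ for the biweight, a multiple of $\sqrt p$ for his biflat and infinite for the minimum volume ellipsoid.

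This paper asks whether such a cost belongs to particular estimators or to the problem itself. We measure the sensitivity $\lambda$ at contaminated samples as well as clean ones, as is done for the maximum bias. The main finding is a breakdown bound that applies to every affine equivariant estimator: the tolerable fraction of outliers is at most $4\sqrt2\,\lambda^2/\sqrt p$. For bounded $\lambda$ the order $p^{-1/2}$ is attained once $n/p$ exceeds a constant. The obstruction comes from affine equivariance, since the coordinatewise trimmed mean has bounded sensitivity and a fixed breakdown point in every dimension. Without affine equivariance the cost is paid in bias, and for normal data of known covariance we find its exact order at every level of sensitivity above a constant.

With no constraint on sensitivity, the minimax error under contamination is of order $\sqrt{p/n}+\varepsilon$ [Chen, Gao and Ren (2018)]. The coordinatewise and spatial medians have bias of order $\varepsilon\sqrt p$ [Chen, Gao and Ren (2018); Lai, Rao and Vempala (2016)]. Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024) bound the error of robust estimators when the good points are also displaced, but these are bounds on the distance to the true mean, and they do not control the change in the estimate. Accuracy has been weighed against the effect of changing one observation by Chakraborty, Luo and Barber (2026), against that of changing a fraction of the observations by Iverson, Kamath, Mouzakis and Smith (2026) and against infinitesimal perturbations by Jaffe, Yang, García Trillos and Sen (2026). Durocher and Kirkpatrick (2009) study stable approximations to the spatial median. Chen and Cherapanamjeri (2023) show that affine equivariance has a dimension-dependent cost in error under weak moment assumptions; here the good data are exactly normal.

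**2. Bias, breakdown and local shift sensitivity.** An estimator is a Borel function $T$ of $X=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, with values in $\mathbb R^p$, that does not depend on the order of the points. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_k=(\mathrm E|Y|^k)^{1/k}$. Fix $1\le m<n$ and put $\varepsilon=m/n$. A random sample is *contaminated*, with center $\mu$, if the points in some fixed set of $n-m$ positions are independent $N(\mu,I)$. These are the good points. The other $m$ are arbitrary and may depend on them.

DEFINITION 1. Let $X^{i,u}$ be $X$ with $x_i$ replaced by $x_i+u$. The *local shift sensitivity*, *maximum bias* and *risk* of $T$ are

$$
\lambda(T)=\sup\frac{n\,\|T(X^{i,u})-T(X)\|_2}{|u|},\qquad B(T)=\sup|\mathrm ET(X)-\mu|,\qquad \operatorname{risk}(T)=\sup\|T(X)-\mu\|_2 .
$$

The suprema are over all $\mu$ and all contaminated samples, and the first is also over all $i$ and all fixed $u\ne0$.

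For affine equivariant $T$, the same numbers result if the good points are $N(\mu,\Sigma)$ and lengths are Mahalanobis lengths. Following Donoho and Huber (1983), we say that $T$ *withstands $m$ outliers* if, for almost every standard normal sample, it stays bounded when any $m$ points are replaced by arbitrary ones.

The lower bounds use only shift outliers, the kind in the example of Rocke (1996). Let $z_1,\dots,z_n$ be independent $N(0,I)$. Let $X_k(a,u)$ be the sample with $x_i=a+u+z_i$ for $i\le k$ and $x_i=a+z_i$ for $i>k$, and put

$$
G(a,u)=\mathrm ET(X_m(a,u))-a .
$$

LEMMA 1. *Suppose $\lambda=\lambda(T)<\infty$. For $k\le m$, the vector $T=T(X_k(a,u))$ is square integrable and $\mathrm E|T-\mathrm ET|^2\le p\lambda^2/n$. The function $G$ is smooth, and*

$$
\operatorname{div}_uG\ \ge\ \varepsilon\bigl(p+\operatorname{div}_aG-\sqrt{2p}\,\lambda|u|\bigr). \tag{2.1}
$$

PROOF. Truncate each coordinate of $T$ at $\pm M$; this does not increase $\lambda$. By the bound on its difference quotients, the truncated estimator has weak partial derivatives in each of the $np$ coordinates of the data, and each has $L^2$ norm at most $\lambda/n$. The Gaussian Poincaré inequality bounds its total variance by $np(\lambda/n)^2$. Since $T$ is finite, the means of the truncations remain bounded as $M\to\infty$, and Fatou's lemma gives the first assertion.

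We may now differentiate the normal density under the expectation, so $G$ is smooth. Put $D_i=\mathrm E\langle T(X_m(a,u)),z_i\rangle$. As in Stein (1981), $D_i$ is the divergence of $\mathrm ET$ with respect to the mean of $x_i$. By symmetry $D_i=D_m$ for $i\le m$ and $D_i=D_n$ for $i>m$, so

$$
\operatorname{div}_uG=mD_m,\qquad p+\operatorname{div}_aG=nD_m+(n-m)(D_n-D_m). \tag{2.2}
$$

Points $m$ and $n$ are exchangeable in $X_{m-1}(a,u)$, so $\mathrm E\langle T(X_{m-1}),z_n-z_m\rangle=0$. The samples $X_m$ and $X_{m-1}$ differ by a shift $u$ of one point. Therefore

$$
D_n-D_m=\mathrm E\langle T(X_m)-T(X_{m-1}),\,z_n-z_m\rangle\le\frac{\lambda|u|}{n}\sqrt{2p}. \tag{2.3}
$$

Substitution in (2.2) gives (2.1). □

THEOREM 1. *Every estimator satisfies*

$$
B(T)\ \ge\ \frac{\varepsilon\sqrt p}{4\sqrt2\,\lambda(T)} .
$$

PROOF. We may suppose that $B=B(T)$ and $\lambda$ are finite. By the divergence theorem, if a field is bounded by $B$, its divergence has average at most $pB/R$ in absolute value over a ball of radius $R$. Average (2.1) over $|u|\le R$ and $|a|\le R'$, and let $R'\to\infty$. This gives

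$$
B\ge\varepsilon R\bigl(1-\sqrt{2/p}\,\lambda R\bigr)\qquad\text{for all }R>0 .
$$

Hence $\lambda>0$, and we take $R=\sqrt{p/2}/(2\lambda)$. □

For affine equivariant estimators the conclusion is much stronger.

THEOREM 2. *Let $T$ be affine equivariant with $\lambda=\lambda(T)<\infty$. For every $u$,*

$$
\bigl\langle \mathrm ET(X_m(0,u)),u\bigr\rangle\ \ge\ \bigl(\varepsilon-2^{5/4}\lambda\,\varepsilon^{1/2}p^{-1/4}\bigr)|u|^2. \tag{2.4}
$$

*If $\varepsilon>4\sqrt2\,\lambda^2/\sqrt p$, then $B(T)=\infty$, and for almost every normal sample $T$ can be carried to infinity by moving $m$ points. Consequently, an affine equivariant estimator that withstands $m$ outliers has*

$$
\lambda(T)\ \ge\ 2^{-5/4}\varepsilon^{1/2}p^{1/4}.
$$

PROOF. By translation equivariance, $G$ does not depend on $a$. By orthogonal equivariance, $G=\gamma(|u|)u$ for a scalar function $\gamma$ that is smooth on $(0,\infty)$. The average of $\operatorname{div}_uG$ over $|u|\le R$ is $p\gamma(R)$, so (2.1) gives

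$$
\gamma(R)\ge\varepsilon\bigl(1-\sqrt{2/p}\,\lambda R\bigr). \tag{2.5}
$$

Next we show that $\gamma$ can change very little when $R$ is large. Take $u=Re_1$ and multiply the first coordinate of every $z_i$ by $s>0$. The resulting sample is the image of $X_m(0,(R/s)e_1)$ under $\operatorname{diag}(s,1,\dots,1)$, so the expectation of $T$ is $\gamma(R/s)Re_1$. Differentiating the normal density at $s=1$ gives, with $X=X_m(0,Re_1)$,

$$
-R^2\gamma'(R)e_1=\sum_{i=1}^n\mathrm E\bigl[T(X)(z_{i1}^2-1)\bigr]. \tag{2.6}
$$

The $i$th term is the derivative at $h=0$ of

$$
\mathrm E\bigl[T(X^{i,he_1})z_{i1}\bigr]=\mathrm E\bigl[T(X)(z_{i1}-h)e^{hz_{i1}-h^2/2}\bigr].
$$

By the Cauchy–Schwarz inequality, the left side differs from its value at $h=0$ by at most $\lambda|h|/n$. Each term in (2.6) thus has norm at most $\lambda/n$, and

$$
|\gamma'(R)|\le\lambda/R^2. \tag{2.7}
$$

Fix $R_0>0$. Use (2.5) for $R\le R_0$, and integrate (2.7) from $R_0$ for $R>R_0$. In both cases

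$$
\gamma(R)\ge\varepsilon-\varepsilon\sqrt{2/p}\,\lambda R_0-\lambda/R_0 .
$$

The choice $R_0^2=\sqrt{p/2}/\varepsilon$ gives (2.4).

If $\varepsilon>4\sqrt2\,\lambda^2/\sqrt p$, the coefficient in (2.4) is positive, so $|\mathrm ET|$ grows at least linearly in $|u|$. The variance stays bounded by Lemma 1. Chebyshev's inequality and the Borel–Cantelli lemma show that $|T(X_m(0,2^ke_1))|\to\infty$ almost surely as $k\to\infty$. □

REMARK 1. The number $nD_i/p$ is the effective weight of the $i$th point; it equals 1 for the sample mean. By (2.3), a smooth estimator cannot reduce this weight quickly as outliers move away. By (2.7), an affine equivariant one cannot postpone the reduction either, because moving the outliers away is equivalent to a short contraction of the data in one direction. Breakdown occurs when these two restrictions conflict.

2.1. *Example: the biweight and the biflat.* The biweight $S$-estimator can be tuned to have breakdown near $1/2$ when $n/p$ is large [Lopuhaä and Rousseeuw (1991)]. By Theorem 2, its sensitivity at contaminated samples is then at least of order $p^{1/4}$, so the value $1.59$ is a property of the clean model only. The constants make this a statement about large dimension: at $\varepsilon=0.4$, the bound exceeds $1.59$ from about $p=1280$.

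The factor $\sqrt p$ for the biflat is already forced at the clean model. Let $z\sim N(0,I)$, and let $\psi$ be an influence function with $\mathrm E[\psi(z)z^\top]=I$ and Lipschitz constant $\lambda^*$. Suppose that $\psi$ vanishes on a set $F$ of probability $\alpha$, which is Rocke's asymptotic rejection probability, and put $k_\alpha=\Phi^{-1}(1-\alpha)$. By the Gaussian isoperimetric inequality, $\operatorname{dist}(z,F)$ is stochastically smaller than $(k_\alpha-N(0,1))_+$. Hence

$$
p=\mathrm E\langle\psi(z),z\rangle\le\sqrt p\,\lambda^*\|\operatorname{dist}(z,F)\|_2\le\lambda^*\sqrt{p(1+k_\alpha^2)} .
$$

For $\alpha=0.01$ this gives $\lambda^*\ge0.39\sqrt p$, against $1.26\sqrt p$ for the biflat.

**3. An affine equivariant estimator with small sensitivity.** From now on, fix $\varepsilon_0\in(0,1/2)$ and suppose $m\le\varepsilon_0n$. The letter $C$ denotes positive constants that depend only on $\varepsilon_0$ and may change from line to line. Put $\beta=(\varepsilon_0+1/2)/2$ and $\eta=\beta-\varepsilon_0$. For numbers $a_1,\dots,a_n$ with empirical quantile function $q$, the trimmed mean is

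$$
\operatorname{tm}(a_i)=(1-2\beta)^{-1}\int_\beta^{1-\beta}q(\tau)\,d\tau .
$$

Sorting does not increase $\ell_1$ distance, so

$$
|\operatorname{tm}(a_i)-\operatorname{tm}(a_i')|\le Cn^{-1}\sum|a_i-a_i'|. \tag{3.1}
$$

If a set $\mathcal G$ omits at most $(\beta-\eta/2)n$ indices, then

$$
|\operatorname{tm}(a_i)|\le Cn^{-1}\sum_{i\in\mathcal G}|a_i|. \tag{3.2}
$$

Indeed, for $\beta<\tau<1-\beta$, at least $\beta n$ of the $|a_i|$ are as large as $|q(\tau)|$, and at least $\eta n/2$ of these have $i\in\mathcal G$.

We use the weighted mean of Stahel (1981) and Donoho (1982) [see also Maronna and Yohai (1995)], with trimmed means in place of medians. Put

$$
f(v)=\operatorname{tm}(\langle v,x_i\rangle),\qquad \sigma(v)=\operatorname{tm}\bigl(|\langle v,x_i\rangle-f(v)|\bigr),\qquad O_i=\sup_{v\ne0}\frac{|\langle v,x_i\rangle-f(v)|}{\sigma(v)},
$$

$$
w_i=\frac{p}{p+O_i^2},\qquad T_{\rm SD}=\frac{\sum w_ix_i}{\sum w_i}.
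$$

If $\sigma(v)=0$ for some $v\neq0$, let $T_{\rm SD}$ be the sample mean. This estimator is affine equivariant.

THEOREM 3. *There is a constant $C_0$, depending only on $\varepsilon_0$, such that if $n\ge C_0p$ and $m\le\varepsilon_0n$, then $T_{\rm SD}$ withstands $m$ outliers and*

$$
\operatorname{risk}(T_{\rm SD})+\lambda(T_{\rm SD})\le C(1+\varepsilon\sqrt p).
$$

PROOF. Take $\mu=0$, and write $T=T_{\rm SD}$ and $b=1+\varepsilon\sqrt p$. Let $j$ be the index of the point to be moved, and let $\mathcal G$ consist of the good indices other than $j$. For $C_0$ large, $\mathcal G$ omits at most $(\beta-\eta/2)n$ indices. Let $\omega^2$ be the largest eigenvalue of $n^{-1}\sum_{\mathcal G}x_ix_i^\top$. Let $t_0$ be the least half-width of a slab containing $k=\lceil\eta n/2\rceil$ points of $\mathcal G$. Put $\xi=1+\omega+1/t_0$.

We first show that $\mathrm E\xi^{20}\le C$. The moments of $\omega$ are bounded because $n\ge p$ [Vershynin (2018), Theorem 4.6.1]. If $k$ points lie in a slab of half-width $t$, their centered sum of squares and products matrix has an eigenvalue at most $kt^2$. For a given set of $k$ good points, that matrix is distributed as $\Gamma^\top\Gamma$, where $\Gamma$ is an $N\times p$ standard normal matrix and $N=k-1$. For $N\ge p+4$ and $y\ge1$, the least singular value of $\Gamma$ satisfies

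$$
\Pr\Bigl(s_{\min}(\Gamma)\le\frac{N-p+1}{e\sqrt N\,y}\Bigr)\le y^{-(N-p+1)}
$$

[Halko, Martinsson and Tropp (2011), Proposition 10.4]. Choose $C_0$ so that $N\ge\max(2p+4,42)$. There are at most $2^n$ sets and $n\le CN$, so $\Pr(t_0\le t)\le(Ct)^{N/2}$. This bounds $\mathrm Et_0^{-20}$.

The rest of the argument is deterministic, and it holds wherever the points outside $\mathcal G$ lie. For unit $v$, (3.2) gives $|f(v)|\le C\xi$ and $\sigma(v)\le C\xi$. At least $\beta n$ points satisfy $|\langle v,x_i\rangle-f(v)|\le\sigma(v)$, and at least $k$ of them belong to $\mathcal G$. Thus $\sigma(v)\ge t_0\ge1/\xi$. It follows that

$$
O_i\le\xi(|x_i|+C\xi),\qquad |x_i|\le C\xi(1+O_i),\qquad w_i^{1/2}|x_i|\le C\xi\sqrt p. \tag{3.3}
$$

The average of $O_i^2$ over $\mathcal G$ is at most $Cp\xi^4$. Jensen's inequality gives the first bound below. The second follows on using $\omega$ for the points in $\mathcal G$ and (3.3) for the at most $m+1$ others:

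$$
n^{-1}\sum w_i\ge\frac1{C\xi^4},\qquad n^{-1}\sum w_i|\langle v,x_i\rangle|\le C\xi b. \tag{3.4}
$$

Hence $|T|\le C\xi^5b$. This proves the risk bound and shows that $T$ withstands $m$ outliers.

Now move $x_j$ along a line at unit speed, and let a dot denote the derivative. By (3.1), $f(v)$ and $\sigma(v)$ change at rate at most $C/n$, uniformly in unit $v$. Thus $O_i$ is locally Lipschitz, and almost everywhere

$$
|\dot O_i|\le C\xi(1+O_i)/n+\xi1_{\{i=j\}} .
$$

Since $|\dot w_i|=2w_iO_i|\dot O_i|/(p+O_i^2)$,

$$
|\dot w_i|\le C\xi w_i\bigl(n^{-1}+1_{\{i=j\}}\,w_i^{1/2}p^{-1/2}\bigr).
$$

We have

$$
\dot T=\frac{w_j\dot x_j+\sum\dot w_i(x_i-T)}{\sum w_i}.
$$

By (3.3), (3.4) and the bound on $|T|$, the numerator has component at most $C\xi^6b$ in every direction. Hence $|\dot T|\le C\xi^{10}b/n$. The variable $\xi$ does not change along the line, so integration and the moment bound give $\lambda(T)\le Cb$. □

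Theorems 2 and 3 together give the following threshold.

COROLLARY 1. *Let $p\to\infty$, with $n\ge C_0p$ and $1\le m\le\varepsilon_0n$. There are affine equivariant estimators that withstand $m$ outliers and whose local shift sensitivity remains bounded if and only if $m/n=O(p^{-1/2})$.*

**4. The least risk for a given sensitivity.** We now treat the covariance matrix as known, drop affine equivariance and show that the bound of Theorem 1 has the right order wherever it exceeds the unconstrained minimax risk. Put $\kappa=\sqrt{p/n}$.

THEOREM 4. (a) *For all $n$ and $p$ and every $\ell\in[1,\sqrt p]$, there is a translation equivariant estimator $T_\ell$ such that*

$$
|T_\ell(X)-T_\ell(X')|\le C\ell\,n^{-1}\sum|x_i-x_i'|\quad\text{for all samples }X,X', \tag{4.1}
$$

*and such that, simultaneously for all $m\le\varepsilon_0n$,*

$$
\operatorname{risk}(T_\ell)\le C(\kappa+\varepsilon\sqrt p/\ell). \tag{4.2}
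$$

(b) *There is a constant $L_0$, depending only on $\varepsilon_0$, such that for all $n$ and $p$, $1\le m\le\varepsilon_0n$ and $L\ge L_0$,*

$$
C^{-1}\Bigl(\kappa+\varepsilon+\frac{\varepsilon\sqrt p}{L}\Bigr)\le\inf_{\lambda(T)\le L}\operatorname{risk}(T)\le C\Bigl(\kappa+\varepsilon+\frac{\varepsilon\sqrt p}{L}\Bigr).
$$

4.1. *The estimator.* Three known ideas enter the construction. Trimmed means in all directions confine $\mu$ to a small convex set, as in Lugosi and Mendelson (2021). The ordinary mean is badly biased only in directions of excess variance, and such directions are few [Diakonikolas, Kamath, Kane, Li, Moitra and Stewart (2019); Lai, Rao and Vempala (2016)]. The Steiner point selects a point from a convex set with a Lipschitz constant of the order of the square root of the dimension [Przesławski and Yost (1989)]. We take the Steiner point only after flattening the set, in a way that depends smoothly on the data, to an effective dimension of at most $\ell^2$.

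For a compact convex set $\mathcal K$ with support function $h_{\mathcal K}$, the Steiner point is $\operatorname{st}(\mathcal K)=\mathrm E[z\,h_{\mathcal K}(z)]$, where $z\sim N(0,I)$. Integration by parts shows that it equals $\mathrm E\nabla h_{\mathcal K}(z)$, so it lies in $\mathcal K$. It commutes with translations. Applying the Cauchy–Schwarz inequality in each direction gives

$$
|\operatorname{st}(\mathcal K)-\operatorname{st}(\mathcal K')|\le\|h_{\mathcal K}(z)-h_{\mathcal K'}(z)\|_2. \tag{4.3}
$$

With $f$ as in Section 3, put

$$
g(x)=\sup_{|v|=1}|\langle v,x\rangle-f(v)|,\qquad c=(f(e_1),\dots,f(e_p))^\top .
$$

The function $g$ is convex, and

$$
|x-x'|\le g(x)+g(x')\quad\text{for all }x,x'. \tag{4.4}
$$

Let $\Pi$ be the projection onto the ball of radius $r=C_1\sqrt p$ about the origin. Let $\bar y$ and $S$ be the mean and the covariance matrix, with divisor $n$, of the clipped points $y_i=c+\Pi(x_i-c)$. Let $\theta_0I$ be the covariance matrix of $\Pi z$, and put

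$$
R=\sqrt p/\ell,\qquad \theta_1=C_2(\kappa+\kappa^2),\qquad J=R^{-1}\bigl(S-(\theta_0+\theta_1)I\bigr)_+ .
$$

Here $(\cdot)_+$ replaces negative eigenvalues by zero. The constants $C_1$ and $C_2$ depend only on $\varepsilon_0$ and are chosen in the Appendix. Define

$$
s=\min g+\ell^{-2}\operatorname{tr}J+n^{-1/2},\qquad K=\{x:g(x)\le2s\},
$$

$$
H(x)=\max_{|v|\le1}\bigl(\langle v,x\rangle-v^\top Jv\bigr),\qquad t=s+\min_{x\in K}H(x-\bar y).
$$

Then $t\ge s>0$, and $K$ is a nonempty compact convex set of diameter at most $4s$. Finally, let

$$
A=J(J+sI)^{-1},\qquad P=(J+sI)(J+tI)^{-1},\qquad T_\ell=\bar y+P\operatorname{st}\bigl(A(K-\bar y)\bigr). \tag{4.5}
$$

Neither $m$ nor $\varepsilon$ enters this definition.

LEMMA 2. *The estimator $T_\ell$ satisfies (4.1). For every sample and every $\mu\in\mathbb R^p$,*

$$
|T_\ell-\mu|\le C\bigl(g(\mu)+\ell^{-2}\operatorname{tr}J+H(\mu-\bar y)+n^{-1/2}\bigr). \tag{4.6}
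$$

PROOF. Write $T=T_\ell$ and $M=PA=J(J+tI)^{-1}$. The matrices $A$, $P$ and $M$ are symmetric, with eigenvalues in $[0,1]$. The Frobenius norm of $A$ satisfies

$$
\|A\|_F^2\le\operatorname{tr}A\le\operatorname{tr}J/s\le\ell^2. \tag{4.7}
$$

Let $x^\circ\in K$ attain the minimum in the definition of $t$, and put $w=(J+tI)^{-1}(x^\circ-\bar y)$. We claim that $|w|\le1$. Otherwise the vector $v=w/|w|$ would give

$$
H(x^\circ-\bar y)\ge(|w|-1)v^\top Jv+|w|t>t,
$$

whereas $H(x^\circ-\bar y)=t-s$. With $Q=\operatorname{st}(A(K-x^\circ))$, we have $|Q|\le4s$ and

$$
T=\bar y+M(x^\circ-\bar y)+PQ=x^\circ-tw+PQ. \tag{4.8}
$$

Thus $|T-x^\circ|\le t+4s$, while $|x^\circ-\mu|\le2s+g(\mu)$ by (4.4). A minimizer of $g$ lies in $K$ and is within $2g(\mu)$ of $\mu$. Since $H$ is 1-Lipschitz, $t\le s+H(\mu-\bar y)+2g(\mu)$. As $\min g\le g(\mu)$, this proves (4.6).

For (4.1), let primes refer to a second sample, let $\Delta$ denote the primed quantity minus the unprimed one, and put $\delta=n^{-1}\sum|\Delta x_i|$. By (3.1) and Minkowski's inequality,

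$$
\sup_x|\Delta g(x)|+|\Delta c|+n^{-1}\sum|\Delta y_i|\le C\delta .
$$

We have $S=(2n^2)^{-1}\sum_{i,j}(y_i-y_j)(y_i-y_j)^\top$, and $|y_i-y_j|\le2r$. The trace norm of $\Delta S$ therefore satisfies

$$
\|\Delta S\|_*\le4r\,n^{-1}\sum|\Delta y_i|. \tag{4.9}
$$

The map $Y\mapsto Y_+$ is the Frobenius projection onto a convex cone, so it is 1-Lipschitz in that norm. Also, $\operatorname{tr}Y_+=\max\{\operatorname{tr}(YW):0\preceq W\preceq I\}$ is 1-Lipschitz in the trace norm. Hence

$$
\|\Delta J\|_F+|\Delta\operatorname{tr}J|\le C\ell\delta,\qquad|\Delta s|\le C\delta. \tag{4.10}
$$

If $x\in K$, then $g'(x)\le2s'+\delta_1$, where $\delta_1=C\delta$. Move $x$ a fraction $\delta_1/(s'+\delta_1)$ of the way to a minimizer of $g'$. Since $g'$ is convex and $\min g'\le s'$, the new point lies in $K'$. By (4.4), the distance moved is at most $\delta_1(3s'+\delta_1)/(s'+\delta_1)\le3\delta_1$. The same argument applies with the samples interchanged, so the Hausdorff distance between $K$ and $K'$ is at most $C\delta$. Together with (4.10), this gives $|\Delta t|\le C\ell\delta$.

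Keep the point $x^\circ$ of the first sample, and put $Q'=\operatorname{st}(A'(K'-x^\circ))$. The first equality in (4.8) holds for any reference point, so

$$
\Delta T=(I-M')\Delta\bar y+\Delta M\,(x^\circ-\bar y)+\Delta P\,Q+P'(Q'-Q). \tag{4.11}
$$

The definitions give the exact identities

$$
\begin{aligned}
\Delta M\,(J+tI)&=(I-M')\Delta J-\Delta t\,M',\\
\Delta P\,(J+tI)&=(I-P')\Delta J+\Delta s\,I-\Delta t\,P',\\
\Delta A\,(J+sI)&=(I-A')\Delta J-\Delta s\,A'.
\end{aligned}
$$

The first term of (4.11) has norm at most $C\delta$. The second has norm at most $C\ell\delta$, by the first identity and $|w|\le1$. So does the third, by the second identity and $|Q|\le4t$. The last identity, (4.7) and (4.10) give $s\|\Delta A\|_F\le C\ell\delta$. By (4.3), we then have

$$
\begin{aligned}
|Q'-Q|&\le\|h_{K'}(A'z)-h_K(A'z)\|_2+\|h_{K-x^\circ}(A'z)-h_{K-x^\circ}(Az)\|_2\\
&\le C\delta\|A'\|_F+4s\|\Delta A\|_F\le C\ell\delta .
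\end{aligned}
$$

This bounds the fourth term and proves (4.1). □

4.2. *The minimax risk.* The following lemma is proved in the Appendix.

LEMMA 3. *For a contaminated sample with center $\mu$ and $m\le\varepsilon_0n$,*

$$
\|g(\mu)\|_2+\|\ell^{-2}\operatorname{tr}J\|_2+\|H(\mu-\bar y)\|_2\le C(\kappa+\varepsilon R).
$$

PROOF OF THEOREM 4. Part (a) follows from Lemmas 2 and 3. For the upper bound in (b), let $L_0$ be the constant in (4.1) and take $\ell=\min(\sqrt p,L/L_0)$.

For the lower bound, Theorem 1 supplies the term $\varepsilon\sqrt p/L$. Clean samples are among the contaminated ones, and their minimax risk is $\kappa$. The term $\varepsilon$ comes from the usual two-point argument [Chen, Gao and Ren (2018)]. If $|\mu_0-\mu_1|=\varepsilon/2$, the laws $N(\mu_j,I)$ are within $\varepsilon/4$ in total variation. One law can therefore be written as $(1-\varepsilon/4)N(\mu_j,I)+(\varepsilon/4)F_j$ for both $j=0$ and $j=1$. For a sample from this law, and for one of the two values of $j$, we have $|T-\mu_j|\ge\varepsilon/4$ with probability at least $1/2$. By Markov's inequality, more than $m$ points come from $F_j$ with probability at most $1/4$. Conditioning on the positions of those points gives $\operatorname{risk}(T)\ge\varepsilon/8$. □

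**5. Conclusion.** The cost in local shift sensitivity that Rocke (1996) met in repairing $S$-estimators cannot be removed by a different choice of estimator. With known covariance, and in the range covered by Theorem 4, a bound $L$ on the sensitivity has the same effect on the minimax rate as multiplying $\varepsilon$ by $1+\sqrt p/L$. With affine equivariance, a sensitivity bounded in the dimension limits the breakdown point to the order $p^{-1/2}$, and that order is attained.

Two matters are left open. For fixed $\varepsilon$, Theorems 2 and 3 place the least sensitivity of an affine equivariant estimator that withstands the outliers between the orders $p^{1/4}$ and $p^{1/2}$, and we have not closed this gap. Also, both constructions optimize over all directions, and we make no claim that they can be computed efficiently.

## APPENDIX

PROOF OF LEMMA 3. Take $\mu=0$. Let $\mathcal G$ be the set of $N=n-m\ge n/2$ good indices, and write $x_i=z_i$ for $i\in\mathcal G$. We use two standard results.

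First, let $D$ be the largest difference, over all half-spaces, between the empirical measure of the good points and $N(0,I)$. Half-spaces have Vapnik–Chervonenkis dimension $p+1$, so $\mathrm ED\le C\kappa$ [Vershynin (2018), Theorem 8.3.23]. By the bounded differences inequality, $\|D\|_8\le C\min(1,\kappa)$.

Second, consider $N$ independent centered isotropic vectors with bounded sub-Gaussian norm. For $x\ge0$, with probability at least $1-4e^{-x}$, their sample second moment and covariance matrices are within

$$
C\Bigl(\sqrt{(p+x)/n}+(p+x)/n\Bigr) \tag{A.1}
$$

of $I$ in operator norm. For the second moment matrix this is Theorem 4.6.1 of Vershynin (2018). Centering subtracts a matrix whose norm is the squared length of the sample mean, which is at most $C(p+x)/n$ with probability at least $1-e^{-x}$.

We begin with $g(0)$. The empirical distribution function of all $n$ projections on a unit vector $v$ is within $D+\varepsilon$ of $\Phi$. If $D\le\eta/2$, its quantiles at levels in $[\beta,1-\beta]$ are within $C(D+\varepsilon)$ of those of $\Phi$, so $|f(v)|\le C(D+\varepsilon)$. In every case (3.2) gives $|f(v)|\le C\omega$, where $\omega^2$ is the largest eigenvalue of $N^{-1}\sum_{\mathcal G}z_iz_i^\top$. Thus $g(0)\le C(\varepsilon+(1+\omega)D)$. Since $\|\omega\|_8\le C(1+\kappa)$ by (A.1),

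$$
\|g(0)\|_4\le C(\varepsilon+\kappa). \tag{A.2}
$$

Next we account for clipping about $c$ instead of the origin. For $i\in\mathcal G$, the difference $y_i-\Pi z_i$ has norm at most $2|c|\le2\sqrt p\,g(0)$, and it vanishes if $|z_i|+|c|\le r$. By (3.2) and Minkowski's inequality, $|c|\le CN^{-1}\sum_{\mathcal G}|z_j|$. The variable $|z_i|+CN^{-1}\sum_{\mathcal G}|z_j|$ is a $C$-Lipschitz function of the good points, with mean at most $C\sqrt p$. By Gaussian concentration, we can choose $C_1\ge2$ so that it exceeds $r$ with probability at most $e^{-4p}$. Put $\zeta=N^{-1}\sum_{\mathcal G}|y_i-\Pi z_i|$. Hölder's inequality and (A.2) give

$$
\|\zeta\|_2\le C\sqrt p\,e^{-p}(\varepsilon+\kappa). \tag{A.3}
$$

Let $\bar y_{\mathcal G}$ and $S_{\mathcal G}$ be the mean and covariance matrix of the good $y_i$, and let $S^\circ$ be the covariance matrix of the $\Pi z_i$. The vectors $\Pi z_i$ are independent and centered, they satisfy $|\langle v,\Pi z_i\rangle|\le|\langle v,z_i\rangle|$, and $1/C\le\theta_0\le1$. By (A.3),

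$$
\|\bar y_{\mathcal G}\|_2\le C(\varepsilon+\kappa). \tag{A.4}
$$

By (A.1), the variable $Y=\|S^\circ-\theta_0I\|_{\rm op}$ has $\|Y\|_4\le C(\kappa+\kappa^2)$, and we can choose $C_2$ so that $\Pr(Y>\theta_1)\le4e^{-4p}$. As in (4.9), $\|S_{\mathcal G}-S^\circ\|_{\rm op}\le4r\zeta$. Put

$$
U=\bigl(\|S_{\mathcal G}-\theta_0I\|_{\rm op}-\theta_1\bigr)_+ .
$$

Then $U\le Y1_{\{Y>\theta_1\}}+4r\zeta$. Using $\kappa\le\sqrt p$, we obtain $\|U\|_2\le Cpe^{-p}(\varepsilon+\kappa)$, and hence

$$
\sqrt p\,\|U\|_2\le C(\varepsilon+\kappa). \tag{A.5}
$$

Let $S_{\mathcal B}$ be the covariance matrix of the other $m$ clipped points, and let $d$ be their mean minus $\bar y_{\mathcal G}$. Then

$$
\bar y=\bar y_{\mathcal G}+\varepsilon d,\qquad S=(1-\varepsilon)S_{\mathcal G}+W,\qquad W=\varepsilon S_{\mathcal B}+\varepsilon(1-\varepsilon)dd^\top .
$$

All the $y_i$ lie in a ball of radius $r$, so $\operatorname{tr}W\le5\varepsilon r^2$. Also, $S-(\theta_0+\theta_1)I\preceq UI+W$. Since $R\ell^2=p/R$, it follows that

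$$
\ell^{-2}\operatorname{tr}J\le\frac Rp\,(pU+5\varepsilon r^2)=RU+5C_1^2\varepsilon R .
$$

By (A.5) and $1\le R\le\sqrt p$, this has $L^2$ norm at most $C(\kappa+\varepsilon R)$.

Finally, $S\preceq(\theta_0+\theta_1)I+RJ$ and $S_{\mathcal G}\succeq(\theta_0-\theta_1-U)I$. For $|v|\le1$, therefore,

$$
\varepsilon(1-\varepsilon)\langle v,d\rangle^2\le v^\top Wv\le R\,v^\top Jv+\varepsilon+2\theta_1+U .
$$

Since $\varepsilon<1/2$,

$$
\begin{aligned}
\varepsilon|\langle v,d\rangle|&\le\sqrt{2\varepsilon R\,v^\top Jv}+\sqrt{2\varepsilon(\varepsilon+2\theta_1+U)}\\
&\le v^\top Jv+\varepsilon R/2+C(\varepsilon+\kappa+U).
\end{aligned}
$$

Hence $0\le H(-\bar y)\le|\bar y_{\mathcal G}|+C(\varepsilon R+\kappa+U)$. The lemma follows from (A.2), (A.4) and (A.5). □
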